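\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.4cm]{geometry}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\step}[1]{\medskip\noindent\underline{\textit{#1}}\ }
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The Index of Cauchy Random Matrices from Power Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof, for every fixed Dyson index $\beta>0$, of the laws found
by Marino, Majumdar, Schehr and Vivo for the number $N_+$ of positive
eigenvalues in the $N\times N$ Cauchy ensemble. The probability that $N_+=k$ is
$\exp[-\beta N^2\psi_C(k/N)+O(N\ln N)]$, uniformly in $k$. We write $\psi_C$ as
a single integral, from which its logarithmic singularity at $1/2$ follows in a
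few lines. The variance of $N_+$ is $\frac{2}{\beta\pi^2}\ln N+O(1)$, and its
typical fluctuations are Gaussian, also in the sense of a local limit theorem.
The large deviations are obtained by completing a square in the power sums of
the eigenvalues, projected onto the circle. The variance and the Gaussian limit
come from the diagonal of one triangular matrix. No matrix model, orthogonal
polynomials or existence theory for equilibrium measures is needed.
\end{abstract}

\section{Introduction}

How many eigenvalues of a random matrix are positive? When the matrix models
the Hessian of a random landscape, this number $N_+$, called the \emph{index},
counts the stable directions at a stationary point. For Gaussian matrices its
variance grows like $(\beta\pi^2)^{-1}\ln N$, and deviations of order $N$ have a
probability exponentially small in $N^2$ \cite{CGG,MNSV}.

Marino, Majumdar, Schehr and Vivo \cite{MMSV} asked the same question for the
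Cauchy ensemble, whose spectrum has no edge. Its eigenvalues have the joint
density
\begin{equation}\label{jpdf}
P_\beta(\lambda)\propto\prod_{j=1}^N(1+\lambda_j^2)^{-\beta(N-1)/2-1}
\prod_{j<l}|\lambda_j-\lambda_l|^\beta .
\end{equation}
They computed the rate function of $\cP_k=\mathrm{Prob}[N_+=k]$ by a functional
saddle point and a resolvent equation. They expanded it at its minimum, where
several singular terms cancel. Extrapolating this expansion to the scale
$\sqrt{\ln N}$, they found a Gaussian law whose variance is twice that of the
Gaussian ensembles.

We prove all of these statements. For $\kappa\in[1/2,1]$, let $b\in[0,1]$ be the
unique solution of
\begin{equation}\label{kappa}
\kappa=\frac1{2\pi}\int_0^\pi\sqrt{1+\frac b{\sin\theta}}\;d\theta ,
\end{equation}
and put
\begin{equation}\label{psi}
\psi_C(\kappa)=\psi_C(1-\kappa)=\frac14\int_0^1\left[\kappa\sqrt{1+\frac{2bs}{1+s^2}}
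+(1-\kappa)\sqrt{1-\frac{2bs}{1+s^2}}-1\right]\frac{ds}s .
\end{equation}
Section \ref{sec:gas} shows that this is the rate function of \cite{MMSV}.
Throughout, $N\ge2$ and $x_\pm=\max(\pm x,0)$. The constants $C$, and those
implied by $O(\cdot)$, depend only on $\beta$.

\medskip\noindent\textbf{Theorem.} {\itshape Fix $\beta>0$ in \eqref{jpdf}.

\smallskip\noindent{\upshape(i)} Uniformly in $0\le k\le N$,
\begin{equation}\label{ldp}
\ln\cP_k=-\beta N^2\psi_C(k/N)+O(N\ln N).
\end{equation}
If $k/N\to\kappa\ge1/2$, then, given $N_+=k$, the empirical measure of the
eigenvalues converges weakly in probability to the density
\begin{equation}\label{rhostar}
\rho^\star(\lambda)=\frac1{\pi(1+\lambda^2)}
\sqrt{\Big(1+b\,\frac{1+\lambda^2}{2\lambda}\Big)_+}\;.
\end{equation}
For $\kappa<1/2$ the limit is the mirror image of the density for $1-\kappa$.

\smallskip\noindent{\upshape(ii)} The function $\psi_C$ vanishes at $1/2$ and is
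positive elsewhere. Moreover $\psi_C(0)=\psi_C(1)=\frac14\ln2$, and
\begin{equation}\label{sing}
\psi_C(1/2+\delta)\sim\frac{\pi^2}4\,\frac{\delta^2}{\ln(1/|\delta|)}
\qquad(\delta\to0).
\end{equation}

\noindent{\upshape(iii)} The index has mean $N/2$ and variance
\begin{equation}\label{var}
\sigma^2=\Var(N_+)=\frac2{\beta\pi^2}\ln N+O(1).
\end{equation}

\noindent{\upshape(iv)} As $N\to\infty$, $(N_+-N/2)/\sigma$ converges in law to a
standard Gaussian. Moreover, uniformly in $k$,
\begin{equation}\label{llt}
\cP_k=\frac1{\sqrt{2\pi}\,\sigma}
\left(\exp\Big[-\frac{(k-N/2)^2}{2\sigma^2}\Big]+o(1)\right).
\end{equation}}

In \cite{MMSV} the coefficient in \eqref{sing} is printed as $\pi^2/2$. That is
the coefficient of the action difference $2\psi_C$. The formula given there for
the probability itself agrees with \eqref{sing}.

Much of the theorem already has a rigorous proof, because \eqref{jpdf} is the
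stereographic image of the circular ensemble and $N_+$ counts the points in an
arc. For $\beta=2$, Liu and Meckes derived large deviations for this count from
the theorem of Hiai and Petz \cite{HP}, as described in \cite{KS}. The resulting
constrained energy problem was solved with potential theory by Kryvonos and Saff
\cite{KS}, following \cite{MFS}; see also \cite{CC}. The Gaussian limit goes back
to Costin and Lebowitz \cite{CL} for $\beta=1,2,4$, and is due to Killip \cite{K}
for all $\beta$. Feng, Tian and Wei \cite{FTW} proved \eqref{var}, sharpening a
bound of Najnudel and Vir\'ag \cite{NV}. The proofs in \cite{K,FTW,NV} start from
the Killip--Nenciu matrix model \cite{KN} and analyse the random recursion for
its Pr\"ufer phases. Two recent results go further than we do. The constant term
of the variance is found in \cite{CMNN}. Nikeghbali \cite{N} shows that $N_+$ has
the law of a sum of independent Bernoulli variables, which together with
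\eqref{var} gives (iv).

Our contribution is a simpler proof, carried out directly on the joint density.
For (i) and (ii), one explicit analytic function supplies the density, its
potential and the formula \eqref{psi}. No minimization problem has to be solved,
and no singular terms have to cancel. For (iii) and (iv), we use the fact that
the generator of Dyson's Brownian motion is almost a multiple of the identity on
symmetric polynomials of degree $n\ll N$. The only result we quote beyond
textbook analysis is the four functions inequality, and it is needed only for
the local statement \eqref{llt}.

Several ingredients are borrowed. Regularizing the logarithm for an upper bound
and using Jensen's inequality for a lower bound is standard for log-gases
\cite{BAG,J}. The triangular form of the generator is Sutherland's \cite{S}.
Estimating density fluctuations from excitation energies by a sum rule is
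Feynman's idea \cite{F}, and the narrow band of excitations in this model is
familiar in physics \cite{P}. The resulting estimate \eqref{trace} was proved by
Jiang and Matsumoto \cite{JM} with the theory of Jack polynomials. Webb \cite{W}
combined their moment bounds with the same generator and Stein's method to treat
the first $o(N^{2/7})$ power sums jointly, and his is the closest precedent for
Section \ref{sec:clt}. For $\beta=2$, Diaconis and Evans \cite{DE} treated arc
counts by expanding them in power sums.

Section \ref{sec:gas} constructs the constrained density and its potential.
Sections \ref{sec:rate}, \ref{sec:asym} and \ref{sec:var} prove (i), (ii) and
(iii) in turn. Section \ref{sec:clt} proves the Gaussian limit, and Section
\ref{sec:concl} concludes. The passage to \eqref{llt} is in Appendix \ref{app}.

\section{Coulomb gas on the circle and the constrained density}\label{sec:gas}

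Put $\lambda_j=\tan(\theta_j/2)$ and $z_j=e^{\ii\theta_j}$. Then
\begin{equation}\label{stereo}
|z_j-z_l|=\frac{2|\lambda_j-\lambda_l|}{\sqrt{(1+\lambda_j^2)(1+\lambda_l^2)}},
\qquad d\theta=\frac{2\,d\lambda}{1+\lambda^2},\qquad
\sin\theta=\frac{2\lambda}{1+\lambda^2}.
\end{equation}
So \eqref{jpdf} becomes the rotation invariant law
\[
\frac1Z\,W\prod_j\frac{d\theta_j}{2\pi},\qquad W=\prod_{j<l}|z_j-z_l|^\beta ,
\]
and $N_+$ is the number of points on the upper half circle. In particular
$\cP_k=\cP_{N-k}$. Our variables will be the power sums $p_n=\sum_jz_j^n$,
$n\in\mathbb Z$.

For $|z|=|w|=1$ and $0\le r<1$ we have
\begin{equation}\label{basic}
|z-rw|^2=(1-r)^2+r|z-w|^2,\qquad
-\ln|z-rw|=\Re\sum_{n\ge1}\frac{(rz\bar w)^n}n .
\end{equation}
By the first identity, dominated convergence allows us to let $r\to1$ when the
logarithm is integrated against a density in $L^{3/2}$. The energy of a
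probability measure $\nu$ with such a density is therefore
\begin{equation}\label{energy}
I(\nu)=-\iint\ln|z-w|\,d\nu(z)\,d\nu(w)
=\sum_{n\ge1}\frac1n\Big|\int z^n\,d\nu\Big|^2\ge0 .
\end{equation}

\step{The density.}For $0\le b\le1$ define
\[
F(z)=\sqrt{1+\frac{2\ii bz}{z^2-1}}\,,\qquad|z|<1 .
\]
The radicand has imaginary part $-2b(1-|z|^2)\Re z/|1-z^2|^2$. At $z=\ii s$,
$-1<s<1$, it equals $1+2bs/(1+s^2)>0$. It thus avoids $(-\infty,0]$, and the
principal root is analytic, with $F(0)=1$. Also
\begin{equation}\label{Fbound}
|F(re^{\ii\theta})|^2\le\frac4{|1-r^2e^{2\ii\theta}|}
\le\frac4{\max(1-r,\,2r|\sin\theta|)} .
\end{equation}
On the circle the radicand is $1+b/\sin\theta$. Hence, as $r\to1$, almost
everywhere and in $L^1$,
\begin{equation}\label{bdry}
F(re^{\ii\theta})\to\rho(\theta)
-\ii\,\mathrm{sgn}(\cos\theta)\sqrt{(1+b/\sin\theta)_-}\,,\qquad
\rho(\theta):=\sqrt{(1+b/\sin\theta)_+}\,.
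\end{equation}
Taking Fourier coefficients of the real part, we see that
$d\mu=\rho\,d\theta/2\pi$ is a probability measure and that
\[
F(z)=1+2\sum_{n\ge1}\bar c_nz^n,\qquad c_n=\int z^n\,d\mu .
\]
Since $\rho^2\le2/|\sin\theta|$, the density $\rho$ is bounded in $L^{3/2}$
uniformly in $b$.

The mass $\kappa$ of the upper half circle is given by \eqref{kappa}. It is
continuous and strictly increasing in $b$. It equals $1/2$ at $b=0$, and it
equals $1$ at $b=1$, where $\rho$ vanishes on the lower half. So $b(\kappa)$ is
well defined and continuous. By \eqref{stereo}, the image of $\mu$ on the line is
\eqref{rhostar}, which is the density of \cite{MMSV} with their $B=b/2$.

\step{The potential.}Let $U(z)=-\int\ln|z-w|\,d\mu(w)$. By \eqref{basic}, for
$|z|=1$ and $r<1$,
\begin{equation}\label{U}
U(rz)=\Re\sum_{n\ge1}\frac{\bar c_n(rz)^n}n=\int_0^r\frac{\Re F(sz)-1}{2s}\,ds .
\end{equation}
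The integral formula persists at $r=1$, and \eqref{Fbound} gives
\begin{equation}\label{holder}
|U(z)-U(rz)|\le C\sqrt{1-r}\qquad(1/2\le r\le1).
\end{equation}
The series gives $\partial_\theta U(re^{\ii\theta})=-\frac12\Im F(re^{\ii\theta})$.
Integrate this in $\theta$ and let $r\to1$. By \eqref{bdry}, $U$ is nondecreasing
along both arcs from $-\ii$ to $\ii$, and it varies only on the gaps
$-b<\sin\theta<0$. Therefore
\begin{equation}\label{frost}
U=U(\ii)\ \text{ on the upper half circle},\qquad
U\ge U(-\ii)\ \text{ on the lower half circle},
\end{equation}
with equality $\mu$-almost everywhere. Integrating against $\mu$ and using
\eqref{U} at $z=\pm\ii$, we obtain
\begin{equation}\label{I}
I(\mu)=\kappa U(\ii)+(1-\kappa)U(-\ii)=2\psi_C(\kappa).
\end{equation}

To compare with \cite{MMSV}, take $b>0$. Evaluate the two constants in
\eqref{frost} at $\lambda=+\infty$ and at the left edge $\lambda=-\ell_1$ of
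$\rho^\star$. By \eqref{stereo},
\[
I(\mu)+\ln2=\frac12\int\rho^\star\ln(1+\lambda^2)\,d\lambda
-(1-\kappa)\int\rho^\star\ln|\lambda+\ell_1|\,d\lambda
+\frac{1-\kappa}2\ln(1+\ell_1^2).
\]
The right side is their saddle point action $S[\rho^\star]$, and their rate
function is $\frac12(S[\rho^\star]-\ln2)$. It thus coincides with \eqref{psi}.

\section{Proof of the large deviation law}\label{sec:rate}

By symmetry we may assume $\kappa=k/N\ge1/2$. Let $\mu$ be the corresponding
measure. Let $Z_k$ be the integral of $W\prod_jd\theta_j/2\pi$ over $\{N_+=k\}$,
so that $\cP_k=Z_k/Z$.

\step{Upper bound.}Set $r=1-N^{-2}$ and expand a square, using \eqref{basic},
\eqref{energy} and \eqref{U}:
\[
D:=\sum_{n\ge1}\frac{|r^np_n-Nc_n|^2}n
=-\sum_{j,l}\ln|z_j-r^2z_l|-2N\sum_jU(rz_j)+N^2I(\mu).
\]
The terms $j=l$ contribute $O(N\ln N)$. For the others we use
$|z_j-r^2z_l|\ge r|z_j-z_l|$ and $N^2\ln r=O(1)$. If $N_+=k$, then
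\eqref{holder}--\eqref{I} give $\sum_jU(rz_j)\ge NI(\mu)-C$. Hence, on
$\{N_+=k\}$,
\begin{equation}\label{upper}
\ln W=\frac\beta2\sum_{j\ne l}\ln|z_j-z_l|
\le-\beta N^2\psi_C(\kappa)-\frac\beta2D+CN\ln N .
\end{equation}
As $D\ge0$, this gives $\ln Z_k\le-\beta N^2\psi_C(\kappa)+CN\ln N$.

\step{Lower bound.}Draw the points independently: $k$ of them from $\mu$
conditioned on the upper half circle, and $N-k$ from $\mu$ conditioned on the
lower half. Their laws $\nu_j=g_j\,d\theta/2\pi$ satisfy $\sum_jg_j=N\rho$.
Jensen's inequality, applied to the average of $W/\prod_jg_j(\theta_j)$, gives
\[
\ln Z_k\ge-\frac\beta2\Big(N^2I(\mu)-\sum_jI(\nu_j)\Big)
-\sum_j\int g_j\ln g_j\,\frac{d\theta}{2\pi}.
\]
Here $I(\nu_j)\ge0$. Since $g_j\le N\rho$, the last sum is at most
$N\int\rho\ln(N\rho)\,d\theta/2\pi\le CN\ln N$. The two bounds together read
\begin{equation}\label{Zk}
\ln Z_k=-\beta N^2\psi_C(k/N)+O(N\ln N).
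\end{equation}
Since $\psi_C\ge0$, summing over $k$ gives $\ln Z\le CN\ln N$. Jensen's
inequality with uniform points gives $\ln Z\ge0$. This proves \eqref{ldp}.

Finally, by \eqref{upper} and \eqref{Zk}, the probability that $D>N^{3/2}$ given
$N_+=k$ tends to zero. So $p_n/N-c_n\to0$ in conditional probability for every
fixed $n$. Since $c_n$ is continuous in $\kappa$, the empirical measure converges
as stated in (i).

\section{Behavior of $\psi_C(\kappa)$ near $\kappa=1/2$}\label{sec:asym}

By \eqref{energy} and \eqref{I}, $\psi_C$ vanishes only when $\mu$ is uniform,
that is, at $\kappa=1/2$. At $\kappa=b=1$ the integrand of \eqref{psi} has the
primitive $\operatorname{arsinh}s-\ln(1+\sqrt{1+s^2})$, so
$\psi_C(1)=\frac14\ln2$.

Now let $\kappa=1/2+\delta$ with $\delta\downarrow0$. With $y=2bs/(1+s^2)$, the
bracket in \eqref{psi} equals $\delta y+O(y^2)$. Thus
\begin{equation}\label{psib}
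\psi_C=\frac\pi8\,b\,\delta+O(b^2).
\end{equation}
Differentiating \eqref{kappa} and putting $s=\sin\theta$, we find
\[
2\pi\frac{d\kappa}{db}=\int_0^1\frac{ds}{\sqrt{s(s+b)(1-s^2)}}
=\int_0^1\frac{ds}{\sqrt{s(s+b)}}+O(1)=\ln\frac1b+O(1).
\]
Hence $2\pi\delta\sim b\ln(1/b)$, and so $b\sim2\pi\delta/\ln(1/\delta)=o(\delta)$.
Substituting in \eqref{psib} proves \eqref{sing}.

\section{The variance of $N_+$ for all $\beta$}\label{sec:var}

Write $\langle\cdot\rangle$ for the ensemble average and
$\|G\|^2=\langle|G|^2\rangle$. By rotation invariance, homogeneous Laurent
polynomials of different degrees in $z_1,\dots,z_N$ are orthogonal. Each
$\theta_j$ is uniform, so the Fourier series of the indicator of $(0,\pi)$ gives,
in $L^2$,
\begin{equation}\label{fourier}
N_+-\frac N2=\sum_{n\ \mathrm{odd}}\frac{p_n}{\ii\pi n},\qquad
\Var(N_+)=\frac2{\pi^2}\sum_{n\ge1,\ n\ \mathrm{odd}}\frac{\|p_n\|^2}{n^2}.
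\end{equation}

\step{A triangular matrix.}Let $\nabla$ be the gradient in the angles and
$D_j=z_j\,\partial/\partial z_j=-\ii\,\partial/\partial\theta_j$. Consider
\[
\cL=-W^{-1}\nabla\cdot W\nabla
=\sum_jD_j^2+\frac\beta2\sum_{j<l}\frac{z_j+z_l}{z_j-z_l}(D_j-D_l).
\]
For every $\beta>0$, the weight $W$ is periodic and absolutely continuous in each
angle. Integration by parts therefore gives, for smooth $P$ and $G$,
\begin{equation}\label{ibp}
\langle(\cL P)\,G\rangle=\langle\nabla P\cdot\nabla G\rangle .
\end{equation}
For $n\ge1$, let $V_n$ be the space of symmetric polynomials in $z_1,\dots,z_N$
that are homogeneous of degree $n$. It has as a basis the symmetrized monomials
$z_1^{\alpha_1}\cdots z_N^{\alpha_N}$, with $\alpha_j\ge0$ and
$\sum_j\alpha_j=n$. For integers $a>c\ge0$,
\[
\frac{z+w}{z-w}(z\partial_z-w\partial_w)(z^aw^c+z^cw^a)
=(a-c)\Big(z^aw^c+z^cw^a+2\sum_{0<q<a-c}z^{a-q}w^{c+q}\Big).
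\]
In each term of the last sum, the sum of the squared exponents is less than
$a^2+c^2$. So $\cL$ preserves $V_n$, and it is triangular when the basis is
ordered by $\sum_j\alpha_j^2$. Its diagonal entries are
\[
\sum_j\alpha_j^2+\frac\beta2\sum_{j<l}|\alpha_j-\alpha_l|
=\frac\beta2Nn+\sum_j\alpha_j^2-\frac\beta2\sum_{j,l}\min(\alpha_j,\alpha_l).
\]
Both sums on the right lie in $[0,n^2]$, because
$\min(\alpha_j,\alpha_l)\le\alpha_j\alpha_l$. Every eigenvalue of $\cL$ on $V_n$
is thus within $Cn^2$ of $\beta Nn/2$. By \eqref{ibp}, $\cL$ is self-adjoint on
$V_n$, and we conclude that
\begin{equation}\label{key}
\Big\|\cL p_n-\frac\beta2N|n|\,p_n\Big\|\le Cn^2\|p_n\| .
\end{equation}
Negative $n$ follow by complex conjugation.

\step{Low modes.}By \eqref{ibp},
$\langle(\cL p_n)\bar p_n\rangle=\langle|\nabla p_n|^2\rangle=Nn^2$. The eigenvalues
on $V_n$ lie between $\frac\beta2n(N-n)$ and $\frac\beta2Nn+n^2$, and hence so
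does the Rayleigh quotient $Nn^2/\|p_n\|^2$. This gives
\begin{equation}\label{trace}
\|p_n\|^2=\frac{2n}\beta\Big(1+O\Big(\frac nN\Big)\Big),\qquad1\le n\le N/2 .
\end{equation}
These modes contribute $\frac2{\beta\pi^2}\ln N+O(1)$ to the variance in
\eqref{fourier}.

\step{High modes.}The remaining modes are controlled by the low ones, through a
classical positivity argument that goes back to Wiener (see \cite{M}). Let
$m=\lfloor N/2\rfloor$, and let
$K(\theta)=\sum_{|n|<m}(1-|n|/m)e^{\ii n\theta}\ge0$ be the Fej\'er kernel. For
every integer $q$,
\[
\sum_{|n|<m}\Big(1-\frac{|n|}m\Big)|p_{q+n}|^2
=\sum_{j,l}K(\theta_j-\theta_l)e^{\ii q(\theta_j-\theta_l)}
\le\sum_{j,l}K(\theta_j-\theta_l)\le\sum_{|n|<m}|p_n|^2 .
\]
By \eqref{trace} and $p_0=N$, the right side has average $O(N^2)$. Hence
$\sum_{|n-q|\le m/2}\|p_n\|^2\le CN^2$. Taking $q=m,2m,3m,\dots$ we get
\begin{equation}\label{tail}
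\sum_{n>m}\frac{\|p_n\|^2}{n^2}\le\sum_{a\ge1}\frac{CN^2}{(am)^2}=O(1).
\end{equation}
This proves \eqref{var}.

As a check, for $\beta=2$ one has $\|p_n\|^2=\min(n,N)$ for $n\ge1$ \cite{DE}.
Then \eqref{fourier} becomes
$\Var(N_+)=\frac N4-\frac2{\pi^2}\sum(N-n)/n^2$, summed over odd $n$ with
$1\le n<N$. For $N=5$ this is $\frac54-\frac{76}{9\pi^2}$, as in Table 1 of
\cite{MMSV}.

\section{Gaussian fluctuations}\label{sec:clt}

Let $M=\lfloor N/\ln N\rfloor$, with $N$ so large that $2M\le N/2$. Let $J$ be the
set of odd integers in $[-M,M]$, and define the real random variables
\[
X=\sum_{n\in J}\frac{p_n}{\ii\pi n},\qquad
Y=\sum_{n\in J}\frac2{\beta N|n|}\,\frac{p_n}{\ii\pi n}.
\]
By \eqref{trace} and \eqref{tail}, $\|N_+-N/2-X\|^2=O(\ln\ln N)=o(\sigma^2)$. It is
therefore enough to treat $X$.

Orthogonality of different degrees, \eqref{key} and \eqref{trace} give
\begin{equation}\label{LY}
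\|\cL Y-X\|^2\le\frac C{N^2}\sum_{n\in J}\|p_n\|^2=O(1).
\end{equation}
Next,
\[
\nabla X\cdot\nabla Y=\frac2{\beta\pi^2N}\sum_{n\in J}\frac1{|n|}\sum_{q\in J}p_{n+q}.
\]
The terms $q=-n$ add up to the constant
$v=\frac2{\beta\pi^2}\sum_{n\in J}|n|^{-1}\sim\sigma^2$. For each fixed $n$, the
other terms of the inner sum are orthogonal, so by \eqref{trace} their sum has
norm $O(M)$. Thus
\begin{equation}\label{Gamma}
\|\nabla X\cdot\nabla Y-v\|\le\frac{CM\ln M}N=O(1).
\end{equation}
Let $\phi(t)=\langle e^{\ii tX}\rangle$. Using \eqref{LY}, \eqref{ibp} and
\eqref{Gamma} in this order, we have for $|t|\le1$
\[
\phi'(t)=\ii\langle(\cL Y)e^{\ii tX}\rangle+O(1)
=-t\langle(\nabla X\cdot\nabla Y)e^{\ii tX}\rangle+O(1)=-vt\,\phi(t)+O(1).
\]
Multiplying by $e^{vt^2/2}$ and integrating gives
$|\phi(t)-e^{-vt^2/2}|\le C|t|$. Hence $\phi(u/\sigma)\to e^{-u^2/2}$ for every
real $u$, which is the convergence in law stated in (iv).

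\section{Conclusion}\label{sec:concl}

Both regimes of the Cauchy index can be read from the power sums. A deviation
of order $N$ forces $p_n/N$ towards the Fourier coefficient $c_n$ of the
constrained density, and its cost is $\psi_C=\frac12\sum_{n\ge1}|c_n|^2/n$. In a
typical configuration, $p_n$ has variance close to $2n/\beta$ as long as
$n\ll N$, and the logarithm in $\Var(N_+)$ is a harmonic sum over the odd modes.
We proved the two regimes separately, since the error in \eqref{ldp} is too large
to reach the scale $\sqrt{\ln N}$. The agreement of \eqref{sing} with
\eqref{llt} confirms the extrapolation made in \cite{MMSV}. The method does not
give the constant term in \eqref{var} for general $\beta$, because that term
depends on the modes $n$ of order $N$, which we have only bounded.

\appendix
\section{The local form of the Gaussian law}\label{app}

\step{Log-concavity.}We show that $\cP_{k-1}\cP_{k+1}\le\cP_k^2$ for $0<k<N$.
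This also follows from \cite{N}. The direct argument below exchanges maxima and
minima, as is done for random height functions \cite{Sh}. We use the four
functions inequality of Ahlswede and Daykin, in the form of
\cite[Theorem 2.1]{KR}: if nonnegative integrable functions on $\mathbb R^N$
satisfy $f_1(x)f_2(y)\le f_3(x\vee y)f_4(x\wedge y)$ for all $x,y$, then
$\int f_1\int f_2\le\int f_3\int f_4$. Here $\vee$ and $\wedge$ are the
coordinatewise maximum and minimum.

Extend $x\in\mathbb R^N$ to all integer indices by $x_{j+N}=x_j+2\pi$. Let
$h(t)=\sin^\beta(t/2)$ on $(0,2\pi)$ and $h=0$ elsewhere, and put
\[
w(x)=\prod_{1\le j<l\le N}h(x_l-x_j),\qquad
E_{a,c}=\{x_a<0<x_{a+1},\ x_c<\pi<x_{c+1}\}.
\]
Passing from $x,y$ to $x\vee y,x\wedge y$ replaces the two differences $x_l-x_j$
and $y_l-y_j$ by two numbers between them with the same sum. Since $h$ is
log-concave, $w(x)w(y)\le w(x\vee y)w(x\wedge y)$.

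Since $h(2\pi-t)=h(t)$, the shift $(x_j)\mapsto(x_{j+1})$ preserves $w(x)\,dx$. So
for $0\le c-a\le N$,
\[
\int_{E_{a,c}}w=\int_{E_{0,c-a}}w=A_N\,\cP_{c-a},
\]
where $A_N>0$ does not depend on $a$ or $c$. If $x\in E_{0,k+1}$ and
$y\in E_{1,k}$ have positive weight, then both sequences are increasing. It
follows that $x\vee y\in E_{0,k}$ and $x\wedge y\in E_{1,k+1}$. The four functions
inequality, applied to the restrictions of $w$ to these four sets, gives
$\cP_{k+1}\cP_{k-1}\le\cP_k^2$.

\step{From the central to the local limit.}This step is Bender's \cite{B}. The
sequence $\cP_k$ is positive, symmetric and log-concave, so it is nonincreasing
for $k\ge N/2$. Let $\gamma$ be the standard Gaussian density, with
$\gamma(\infty)=0$. By symmetry and compactness, \eqref{llt} follows if
$\sigma\cP_k\to\gamma(u)$ along every sequence with $k\ge N/2$ and
$(k-N/2)/\sigma\to u\in[0,\infty]$.

Suppose $0<u<\infty$, and let $d=\lfloor\varepsilon\sigma\rfloor$ with
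$0<\varepsilon<u$. Then $\cP_k$ lies between the averages of the $d$ terms to its
left and of the $d$ terms to its right. Section \ref{sec:clt} gives the limits of
$\sigma$ times these averages, and letting $\varepsilon\to0$ proves the claim.
Monotonicity then settles $u=\infty$, and gives
$\liminf\sigma\cP_k\ge\gamma(0)$ when $u=0$. In that case, for any
$\varepsilon>0$, log-concavity also gives
\[
\sigma\cP_k\le\frac{(\sigma\cP_{k+d})^2}{\sigma\cP_{k+2d}}
\longrightarrow\frac{\gamma(\varepsilon)^2}{\gamma(2\varepsilon)} .
\]
The right side tends to $\gamma(0)$ as $\varepsilon\to0$. This proves \eqref{llt}
and completes the proof of the theorem.

\end{document}
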